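\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Tdim}{\mathrm{DFFdim}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\Mad}{M^{\mathrm{ad}}}
\newcommand{\Mcom}{M^{\mathrm{com}}}
\newcommand{\Mobl}{M^{\mathrm{obl}}}
\newcommand{\soa}{\texttt{SOA-DFF}}
\newcommand{\pop}{\texttt{Pop-DFF}}
\newcommand{\probe}{\texttt{Probe-DFF}}

\title{Sharp Mistake Bounds for Discriminative Feature Feedback\\ with Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

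\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case cost of teacher errors in \emph{Discriminative Feature Feedback} (DFF) with general teacher classes. For DFF dimension $d$ and at most $k$ exception rounds, \citet{BLS} placed the optimal mistake bound against adaptive adversaries between $(k+1)d-k-2$ and $(k+1)d+k$, and left other adversaries open. We show that the adaptive value is exactly $(k+1)d+k$, even for randomized algorithms. Against oblivious adversaries, we show that the value is $(1+o(1))\,k/(1-k^{-1/d})$ as $k\to\infty$, uniformly in $d$. It is $\Theta(kd/\log k)$ when $2\le k\le 2^d$, and it is $k+\Theta(k^{1-1/d})$ when $k\ge 2^d$ and $d\ge3$. The same bounds hold for adversaries that react to the learner but must choose the teacher before the run.
\end{abstract}

\section{Introduction}

This paper asks how many mistakes an unreliable teacher can cause in \emph{Discriminative Feature Feedback} (DFF), an interactive learning protocol due to \citet{DDRS}. A DFF learner supports each prediction by pointing to an earlier example with the predicted label. When it is wrong, it is told the label and a feature that separates the two examples. For instance, it may call a bird a crow because of a crow that it saw before, and hear that this bird is a raven, as it has a wedge-shaped tail. Such an answer can be much more informative than a label. A wrong answer can also do more harm than a wrong label, because it affects which comparisons the learner asks for later.

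\citet{BLS} developed a theory of DFF for arbitrary classes of teachers. They introduced the DFF dimension $d$ and proved that it is the optimal deterministic mistake bound when the teacher makes no errors. If the feedback may deviate from the teacher in $k$ rounds, called \emph{exceptions}, they proved that $(k+1)d+k$ mistakes suffice. They also constructed classes on which an adaptive adversary forces $(k+1)d-k-2$ expected mistakes. These results leave the cost of an exception between $d-1$ and $d+1$. The effect of other adversaries, such as oblivious ones, was posed there as an open question.

\paragraph{Contributions} We first close the gap for adaptive adversaries. The worst-case optimal mistake bound is exactly $(k+1)d+k$, for all $d\ge1$ and $k\ge0$, and randomization does not reduce it (Theorem~\ref{thm:adaptive}).

Our main result (Theorem~\ref{thm:main}) gives the worst-case optimal mistake bound against oblivious adversaries. It is described by the function
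\[
F(k,d):=\frac{k}{1-k^{-1/d}}=k+\frac{k}{k^{1/d}-1}.
\]
The optimal bound is $\Theta(F(k,d))$ for all $k\ge2$ and $d\ge1$, and its ratio to $F(k,d)$ tends to $1$ as $k\to\infty$, uniformly in $d$. For $d\ge3$ we also determine its excess over $k$ up to an absolute constant. The result strengthens both sides of the theorem of \citet{BLS}. For $k\le2^d$, an oblivious adversary already forces $\Omega(kd/\log k)$ mistakes, and the loss of $\log k$ is unavoidable. For $k\ge 2^d$ and $d \geq 3$, the upper bound drops from $(k+1)d+k$ to $k+O(k^{1-1/d})$, which is optimal.

Our algorithms also handle \emph{committed} adversaries, which fix a teacher in advance and then react freely to the learner. So the ability to react is not enough to force $\Omega(kd)$ mistakes. That bound depends on choosing the teacher and counting its exceptions in hindsight.

The sharp lower bounds use problems that supply the learner with many labeled examples before the first round. With just two such examples, as in the construction of \citet{BLS}, we obtain $(k+1)d-5/4$ against adaptive adversaries and $\Omega(F(k,d))$ against oblivious ones.

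\section{Related work}

The closest work is \citet{BLS}. We use their framework, and the idea of hiding the labeling function by secret sharing is theirs. We replace their threshold scheme by the classical scheme that shares the secret separately for each minimal authorized set \citep[see][]{ISN,BL}.

Earlier robust algorithms for DFF concern the component model of \citet{DDRS}. For $m$ components, \citet{DS} obtained $O(m^2k+mk^2)$ mistakes, and \citet{Sab} improved this to $m(m-1)+mk$. The latter work also shows that on stochastic inputs the mistake rate can converge to the exception rate. \citet{LPSU} prove bounds of order $kd$ for $k$ misspecified rounds in a debate protocol. Their algorithm keeps $4k$ copies of a realizable learner and passes each feedback to a random copy.

In Online Learning with Littlestone dimension $d$, the optimal bound is $k+\Theta(\sqrt{kd}+d)$ \citep{FHMM23}. For bandit feedback, \citet{FHMM24} separate adaptive from oblivious adversaries. They also distinguish an expert's errors from its inconsistencies with the observed feedback, which parallels our distinction between committed and adaptive adversaries.

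Several of our tools have well-known sources. Treating runs of a realizable learner on subsequences as experts goes back to \citet{BPS}; see \citet{AL} for weighted trees of copies, and \citet{PMB} for a recent reduction under partial feedback. Our first algorithm resamples a population, in the spirit of \citet{AV}. The second uses a variant of Fixed Share \citep{HW} with linear updates as in \citet{CMS}. Our adaptive adversary compares the probability of the informative prediction with a threshold, a familiar device for one-sided feedback such as apple tasting \citep{HLL}.

\section{Preliminaries}

Let $\cX$ be a set of examples, $\cY$ a finite set of labels, and $\Phi\subseteq\{0,1\}^\cX$ a set of features. We write $[n]=\{1,\ldots,n\}$. A \emph{teacher} is a pair $(\ell,\psi)$ with $\ell:\cX\to\cY$ and $\psi:\cX\times\cX\to\Phi\cup\{\bot\}$, such that whenever $\ell(x)\ne\ell(\hat x)$, $\psi(x,\hat x)$ is a feature that holds at $x$ and fails at $\hat x$. A \emph{DFF problem} consists of a class $\cT$ of teachers and a non-empty \emph{history} $H\subseteq\cX\times\cY$. We assume that $\cT$ is non-empty and that all its teachers agree with $H$, since any others can be discarded.

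A run has a finite number $L$ of rounds. In round $t$:
\begin{itemize}
\item The adversary chooses an example $x_t$, a label $y_t$ and a feedback function $\psi_t$, and reveals $x_t$.
\item The algorithm outputs a pair $(\hat x_t,\hat y_t)\in H\cup\{(x_s,y_s):s<t\}$. We call $\hat y_t$ its prediction and $\hat x_t$ its explanation.
\item If $\hat y_t\ne y_t$, the algorithm has made a mistake, and it receives $y_t$ and $\phi_t=\psi_t(x_t,\hat x_t)$.
\end{itemize}
In either case the algorithm knows $y_t$ at the end of the round. The round is \emph{consistent} with $(\ell,\psi)$ if $y_t=\ell(x_t)$ and, in case of a mistake, $\phi_t=\psi(x_t,\hat x_t)$. A run is \emph{$k$-consistent} if some teacher in $\cT$ is consistent with all but at most $k$ of its rounds.

We need only the following facts about the DFF dimension $\Tdim(\cT,H)$.

\begin{theorem}[\citealp{BLS}]\label{thm:known}
The smallest worst-case number of mistakes of a deterministic algorithm on $0$-consistent runs is $\Tdim(\cT,H)$, and it is attained by an algorithm called \soa. If $\Tdim(\cT,H)\le d$, then there is a deterministic algorithm that makes at most $(k+1)d+k$ mistakes on every $k$-consistent run.
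\end{theorem}

\begin{definition}[Adversaries]
We consider three types of adversaries with budget $k$. Each of them knows the algorithm.
\begin{itemize}
\item An \emph{adaptive} adversary chooses $(x_t,y_t,\psi_t)$ as a function of the previous rounds. The run must be $k$-consistent with probability $1$. This is the adversary of \citet{BLS}.
\item A \emph{committed} adversary fixes $(\ell^*,\psi^*)\in\cT$ before the run, and chooses $(x_t,y_t,\psi_t)$ as a function of the previous rounds. Round $t$ is \emph{marked} if $y_t\ne\ell^*(x_t)$ or $\psi_t(x_t,\cdot)\ne\psi^*(x_t,\cdot)$. At most $k$ rounds may be marked. The algorithm does not see the marks.
\item An \emph{oblivious} adversary is a committed adversary that fixes all the triples before the run.
\end{itemize}
\end{definition}

Define
\[
\Mad(k,d):=\sup_{(\cT,H):\,\Tdim(\cT,H)\le d}\ \inf_{\mathcal A}\ \sup_{L,V}\ \E[\text{number of mistakes of $\mathcal A$ against $V$ in $L$ rounds}],
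\]
where $\mathcal A$ ranges over randomized algorithms and $V$ over adaptive adversaries with budget $k$. Define $\Mcom$ and $\Mobl$ in the same way for the other two types. Then $\Mobl\le\Mcom\le\Mad$. All constants in asymptotic notation are absolute.

\section{The optimal mistake bound against adaptive adversaries}\label{sec:adaptive}

\begin{theorem}\label{thm:adaptive}
For all $d\ge1$ and $k\ge0$, $\Mad(k,d)=(k+1)d+k$.

In addition, for every $d\ge1$ there is a problem with two labels, $|H|=2$ and $\Tdim(\cT,H)\le d$ on which, for all $k$ and all $L\ge4(k+1)d$, every algorithm makes at least $(k+1)d-5/4$ expected mistakes against some adaptive adversary with budget $k$.
\end{theorem}

All our lower bounds use one construction. Its teachers disclose the labeling function after $d$ mistakes, provided that the explanation used in each of these mistakes refers to the preceding one.

Let $I=[n]$ or $I=\{1,2,\ldots\}$. A \emph{chain} is a sequence $P=(p_1,\ldots,p_d)$ of distinct indices from $I$, and we set $p_0:=0$. The domain $\cX$ consists of examples $z_i$ for $i\in I$, examples $h_i$ for $i\in I\cup\{0\}$, an example $\star$, and an example $(P,l)$ for every chain $P$ and every $l\in I$. Let $\cY=\{0,1\}$ and $\Phi=\{0,1\}^\cX$. The construction has two versions:
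\begin{itemize}
\item In the \emph{wide} version, $\key(i):=h_i$ for all $i$, and $H:=\{(h_i,0):i\in I\cup\{0\}\}\cup\{(\star,1)\}$.
\item In the \emph{narrow} version, $\key(0):=h_0$, $\key(i):=z_i$ for $i\in I$, and $H:=\{(h_0,0),(\star,1)\}$.
\end{itemize}

\begin{definition}[Chain class]
The \emph{chain class} has one teacher for each choice of $f\in\mathbb F_2^I$ and of \emph{shares} $r_{P,j}\in\mathbb F_2^I$ such that $r_{P,1}+\cdots+r_{P,d}=f$ for every chain $P$. This teacher labels $z_i$ by $f(i)$, labels $\star$ by $1$, and labels all other examples by $0$. For $i\ne i'$, the feature $\psi(z_i,\key(i'))$ is the indicator of
\begin{equation}\label{eq:feature}
\{z_i\}\cup\{(P,l):\ (p_{j-1},p_j)=(i',i)\text{ and }r_{P,j}(l)=1\text{ for some }j\in[d]\}.
\end{equation}
For all other pairs $x\ne\hat x$, $\psi(x,\hat x)$ is the indicator of $\{x\}$. Lastly, $\psi(x,x)=\bot$.
\end{definition}

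Thus the feature \eqref{eq:feature} displays exactly the shares $r_{P,j}$ with $(p_{j-1},p_j)=(i',i)$.

\begin{lemma}\label{lem:dim}
In both versions, the chain class has DFF dimension at most $d$.
\end{lemma}
\begin{proof}
Consider the following algorithm on a $0$-consistent run. Unless the example is a previously unseen $z_i$, its label is known, and the algorithm predicts it with an explanation from $H$. On an unseen $z_i$, it outputs $\key(i')$ with its label, where $z_{i'}$ is the example on which it last erred, or $i'=0$ if it has not erred. The indices of its first $d$ mistakes form a chain $P$, and the $j$-th mistake displays $r_{P,j}$. It then adds these shares to obtain $f$, and predicts correctly from that point on. Apply Theorem~\ref{thm:known}.
\end{proof}

Our adversaries present $z_t$ in round $t$ until they \emph{stop}. After stopping they present $h_0$, with the feedback on which all teachers agree. Their analysis needs only $I\supseteq[L]$, and all limits as $L\to\infty$ are uniform over algorithms. Hence the infinite $I$ gives one class for all $k$ and $L$, while finite domains and histories approach the same bounds.

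We say that $t$ is \emph{linked} to $i'\ne t$ if the algorithm errs on $z_t$ with explanation $\key(i')$. Each index is linked to at most one other. The share $r_{P,j}$ is displayed only in round $p_j$, and only if $p_j$ is linked to $p_{j-1}$. A chain is \emph{complete} if all its $d$ links have been made.

\begin{lemma}\label{lem:repair}
Suppose that such an adversary takes all features from a single teacher of the chain class, and labels the examples $z_t$ arbitrarily. If fewer than $(k+1)d$ links are made, then the run is $k$-consistent.
\end{lemma}
\begin{proof}
Let $E$ be the set of first indices of complete chains. Following links from any index of a complete chain leads to its first index and then to $0$. Therefore, complete chains with different first indices are disjoint. There are thus at least $d|E|$ links, and $|E|\le k$.

Choose $f'$ that agrees with all the presented labels. In each chain, change a single share so that the sum becomes $f'$. If the chain is complete, change its first share. Otherwise, change a share that was never displayed. The resulting teacher is consistent with all rounds outside $E$.
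\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
The upper bound is in Theorem~\ref{thm:known}. For the lower bound, use the wide version. Fix a teacher $T_1$ with $f\equiv1$, from which all features will be taken. Let $m=(k+1)d+k$, $L>m^2$ and $\epsilon=L^{-1/2}$. The adversary sets $y_t=0$ if the conditional probability of $\hat y_t=0$, given the previous rounds and $z_t$, is below $\epsilon$. Otherwise it sets $y_t=1$. Let $N_0$ count the rounds with label $0$, and let $N_1$ count the mistakes in rounds with label $1$. The adversary stops, and the counts are frozen, when $N_0+N_1=m$.

If $N_0\le k$ at the end, then $T_1$ shows that the run is $k$-consistent. If $N_0\ge k+1$, then $N_1<(k+1)d$. All keys have label $0$, so there are at most $N_1$ links, and the run is $k$-consistent by Lemma~\ref{lem:repair}.

Until the adversary stops, each round increases $N_0+N_1$ with probability at least $\epsilon$. The expected number of such rounds is therefore at most $m/\epsilon$, and the adversary stops with probability at least $1-m/(\epsilon L)$. Each round counted by $N_0$ is a mistake with conditional probability at least $1-\epsilon$. So the expected number of mistakes is at least
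\[
(1-\epsilon)\,\E[N_0+N_1]\ \ge\ (1-L^{-1/2})(1-mL^{-1/2})\,m,
\]
which tends to $m$.

For the second claim, use the narrow version, with features from any one teacher. The adversary chooses a label that is predicted with probability at most $1/2$, and stops after $m'=(k+1)d-1$ mistakes. The run is $k$-consistent by Lemma~\ref{lem:repair}. The number of mistakes stochastically dominates $\min(B,m')$, where $B$ is binomial with parameters $L$ and $1/2$. Put $X=L/2-B$ and $\Delta=L/2-m'\ge L/4$. Then $(m'-B)_+=(X-\Delta)_+\le X^2/(4\Delta)$, whose expectation is at most $1/4$. This gives at least $m'-1/4$ expected mistakes.
\end{proof}

\section{DFF with oblivious and committed adversaries}\label{sec:oblivious}

Lemma~\ref{lem:repair} chooses the teacher after seeing which links the algorithm made. A committed adversary cannot do this, and the optimal bound changes as follows.

\begin{theorem}\label{thm:main}
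Let $M$ be either $\Mobl$ or $\Mcom$, and let $k\ge2$.
\begin{enumerate}
\item For all $d\ge1$, $M(k,d)=\Theta(F(k,d))$. As $k\to\infty$, uniformly in $d\ge1$,
\[
M(k,d)=\Big(1+O\Big(\frac{\ln\ln k}{\ln k}\Big)\Big)\frac{k}{1-k^{-1/d}}.
\]
\item For all $d\ge3$,
\[
M(k,d)=k+\Theta\Big(\frac{k}{k^{1/d}-1}\Big).
\]
For $d=2$, $M(k,2)-k$ is $\Omega(\sqrt k)$ and $O(\sqrt{k\ln k})$.
\end{enumerate}
\end{theorem}

The theorem follows from two upper bounds and one lower bound, Theorems~\ref{thm:pop}, \ref{thm:probe} and~\ref{thm:lower} below. They are combined in Appendix~\ref{app:main}.

Both algorithms run copies of \soa\ on subsequences of the mistakes. Fix a problem with $\Tdim(\cT,H)\le d$. A \emph{state} is a finite list $s$ of triples $(x,y,\phi)$. It is \emph{valid for} a teacher $T$ if it lists the examples and the feedback of a run of \soa\ in which every round is a mistake and is consistent with $T$. If $s$ is valid for some teacher in $\cT$, let $R(s,x)$ be the output of \soa\ on $x$ after this run. Otherwise, let $R(s,x)$ be a fixed pair from $H$. When the triples of $s$ come from earlier rounds, $R(s,x_t)$ is a legal output, and to \emph{follow} $s$ means to output it. We say that $s$ \emph{errs} in round $t$ if the label in $R(s,x_t)$ differs from $y_t$, whether or not $s$ is followed.

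A state is \emph{clean} if it is valid for the teacher of the committed adversary. The empty state is clean. The definition and Theorem~\ref{thm:known} give two further properties.
\begin{itemize}
\item[(C1)] If a clean state is followed in an unmarked round and errs, then appending $(x_t,y_t,\phi_t)$ to it gives a clean state.
\item[(C2)] A clean state has length at most $d$. A clean state of length $d$ errs only in marked rounds.
\end{itemize}

\paragraph{The leading term} Algorithm~\ref{alg:pop}, \pop, keeps a population of states and follows a random one. After a mistake, the state that was followed is either extended or overwritten by a random member of the population. A small reserve of empty states ensures that clean states never die out.

\begin{algorithm}[ht]
\caption{\pop, with integer parameters $q,G\ge2$}\label{alg:pop}
\begin{algorithmic}[1]
\State Set $\sigma=1/q$, $\gamma=G^{1/d}$, $A=qG$ and $N=q^2G$.
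\State Define $\alpha\in(0,1)$ by $(1-\alpha)(1-\sigma)(\gamma-1)=\alpha(1+\sigma)$.
\State Let $s_1,\ldots,s_{N+A}$ be empty states.
\For{$t=1,2,\ldots$}
\State Receive $x_t$. Draw $i$ uniformly from $[N]$ and follow $s_i$.
\If{the prediction is wrong}
\State With probability $\alpha$, draw $j$ uniformly from $[N+A]$ and set $s_i\gets s_j$.
\State With the remaining probability, append $(x_t,y_t,\phi_t)$ to $s_i$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pop}
Let $d\ge1$. Against any committed adversary with budget $k$, the expected number of mistakes of \pop\ is at most
\[
\frac{(1+1/q)^3}{(1-1/q)^2}\cdot\frac{k+q^2G\ln G}{1-G^{-1/d}}.
\]
\end{theorem}
\begin{proof}
Let $g(s)=\gamma^{|s|}$ if $s$ is clean, and $g(s)=0$ otherwise. Put $W=\sum_{i\in[N+A]}g(s_i)$ and $u_i=g(s_i)/W$. By (C2), $g\le G$. The last $A$ states stay empty, so $W\ge A$ and $u_i\le\sigma$. Initially $W=N+A$, so $\ln W$ exceeds its initial value by at most $\ln G$ at any time.

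We use the inequality $\ln(1+x)\ge x-\sigma|x|$, valid for $|x|\le\sigma\le1/2$. Condition on everything up to and including the adversary's choice in round $t$. This determines which states err, and it determines the indicator $e_t$ that the round is marked. Suppose that an erring $s_i$ is drawn.
\begin{itemize}
\item If it is overwritten, $\ln W$ changes by $\ln(1+u_j-u_i)\ge(1-\sigma)u_j-(1+\sigma)u_i$. The mean of $u_j$ is $1/(N+A)$.
\item If it is extended and $e_t=0$, then by (C1) the change is at least $\ln(1+(\gamma-1)u_i)\ge(1-\sigma)(\gamma-1)u_i$. Here $(\gamma-1)u_i\le\sigma$, since either $u_i=0$ or, by (C2), $|s_i|<d$.
\item If it is extended and $e_t=1$, the change is at least $\ln(1-u_i)\ge-(1+\sigma)u_i$.
\end{itemize}
When $e_t=0$, the terms in $u_i$ cancel by the choice of $\alpha$. So for both values of $e_t$, the expected change given $i$ is at least $\alpha(1-\sigma)/(N+A)-e_t(1+\sigma)u_i$. Let $p_t$ be the conditional probability of a mistake. Averaging over $i$ and using $\sum_iu_i=1$, the expected change of $\ln W$ in round $t$ is at least
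\[
\frac{\alpha(1-\sigma)}{N+A}\,p_t-\frac{1+\sigma}{N}\,e_t.
\]
Summing over $t$ and using $N+A=(1+\sigma)N$ gives
\[
\E\sum_tp_t\le\frac{1+\sigma}{\alpha(1-\sigma)}\big((1+\sigma)k+N\ln G\big).
\]
Finally, $\frac1\alpha=1+\frac{1+\sigma}{(1-\sigma)(\gamma-1)}\le\frac{1+\sigma}{(1-\sigma)(1-1/\gamma)}$.
\end{proof}

\paragraph{The excess over $k$} When $k^{1/d}$ is large, the leading term is just $k$, and a finer algorithm is needed for the next term. It exploits the fact that $y_t$ shows which states erred, including those that were not followed. Let $d\ge2$ and set
\begin{equation}\label{eq:params}
\rho=\frac{d\,k^{1/d-1}}{100},\qquad \eta=\sqrt{\frac{d\ln k}{k}},\qquad \Gamma=\frac{4\ln k}{\eta},\qquad \Lambda=\frac1\rho+\Gamma+2.
\end{equation}

The algorithm \probe\ runs in phases, each starting from scratch when the previous one ends. A phase, listed in Algorithm~\ref{alg:probe}, grows a tree of states whose root is the empty state. Nodes are numbered in order of creation, and an unused number in $[k^3]$ stands for the root. Nodes of depth less than $d$ are called \emph{inner}. Each inner node has a \emph{balance}, which is $0$ when the node is created. The balances at the start of a round determine which nodes are \emph{active} in it:
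\begin{itemize}
\item A node of depth at most $d-2$ is active if and only if its balance is at most $0$.
\item A node of depth $d-1$ is active until its balance first reaches $\Lambda$ or more. It then \emph{retires}, and is never active again.
\item A node of depth $d$ is never active.
\end{itemize}
The first rule limits the growth of the tree. The second limits the cost of exploring nodes of depth $d-1$. These may have many children, but they are explored only while they keep up with the weighted prediction.

\begin{algorithm}[ht]
\caption{One phase of \probe}\label{alg:probe}
\begin{algorithmic}[1]
\State Create the root. Set $\mu\gets0$, and let $w$ be the uniform distribution on $[k^3]$.
\While{$\mu\le16k$ and there are at most $1/\rho$ inner nodes}
\State Receive $x_t$. Select at most one active node, each with probability $\rho$. Call it \emph{probed}.
\State Follow the probed node. If there is none, follow a node drawn from $w$.
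\State For $v\in[k^3]$, let $\lambda_t(v)\in\{0,1\}$ indicate that $v$ errs. Let $\bar\lambda_t=\sum_vw(v)\lambda_t(v)$.
\State For all $v$, set $w(v)\gets w(v)\big(1-\eta\lambda_t(v)+\eta(1-\eta)\bar\lambda_t\big)+\eta^2\bar\lambda_t/k^3$.
\State Add $\lambda_t(v)$ to the balance of each active $v$, and subtract $\bar\lambda_t$ from all balances.
\State Set $\mu\gets\mu+\bar\lambda_t$.
\State If a probed node erred, create a child of it by appending $(x_t,y_t,\phi_t)$ to its state.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:probe}
There is an absolute constant $C_0$ such that the following holds whenever $d\ge2$ and $k^{1/d}\ge C_0$. Against any committed adversary with budget $k$, the expected number of mistakes of \probe\ exceeds the expected number of marked rounds by at most $O\big(k^{1-1/d}+\sqrt{kd\ln k}\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:probe}. The main difficulty is that marked rounds can retire a clean node. When this happens, however, the weighted prediction has gained $\Lambda$ over that node, and the gain pays for finding a clean replacement.

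\paragraph{The lower bound} The matching lower bound uses the chain class of Section~\ref{sec:adaptive}.

\begin{theorem}\label{thm:lower}
Let $d,k\ge1$ and $a>1$. Consider the chain class with infinite $I$. Put $d'=d$ in the wide version and $d'=\lceil d/2\rceil$ in the narrow version. For every algorithm, the supremum of the expected number of mistakes, over $L$ and over oblivious adversaries with budget $k$, is at least
\[
k+\Big(1-\frac1{2\sqrt k}-\frac1a\Big)\frac{k}{(1+ak)^{1/d'}-1}.
\]
\end{theorem}

In the proof, given in Appendix~\ref{app:lower}, the labels are fair coin flips. A round with label $1$ is honest with probability $\delta$, and otherwise it displays random shares. Until the algorithm completes a chain of honest rounds, it cannot tell which rounds are honest, and it errs half of the time. Completing such a chain takes at least of order $\delta^{-1}+\cdots+\delta^{-d'}$ rounds with label $1$, while the budget lasts for about $k/(1-\delta)$ of them. These two quantities balance at $\delta\approx k^{-1/d'}$, which explains the form of $F$.

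The same arguments give the optimal rate in terms of the horizon. Define the \emph{regret} on a fixed sequence of triples as the expected number of mistakes minus the smallest number of marked rounds over all teachers in $\cT$.

\begin{corollary}\label{cor:regret}
For all $d\ge3$ and $L\ge1$, the optimal regret over $L$ rounds against oblivious adversaries, in the worst case over problems of DFF dimension at most $d$, is $\Theta(L^{1-1/d})$.
\end{corollary}

\section{Conclusion}

Over all problems of DFF dimension $d$, an exception costs exactly $d+1$ mistakes if the adversary may justify its feedback in hindsight. If it must commit to a teacher, the average cost of $k$ exceptions is asymptotically $1/(1-k^{-1/d})$ each, whether or not it reacts to the learner. Our bounds concern the worst class of a given dimension, so the question of \citet{BLS} about the dependence on $k$ for an individual class remains open. We also leave open the exact order of the excess over $k$ for $d\le2$, and the sharp bounds for histories of bounded size.

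\appendix

\section{Proof of Theorem~\ref{thm:probe}: an upper bound on the excess over $k$}\label{app:probe}

By \eqref{eq:params},
\begin{equation}\label{eq:size}
d\Lambda=100k^{1-1/d}+4\sqrt{kd\ln k}+2d\qquad\text{and}\qquad\eta k=\sqrt{kd\ln k}.
\end{equation}
If $k^{1/d}\ge C_0\ge6$, then $d\le\ln k$ and $k\ge C_0^2$. We can therefore fix $C_0\ge6$ so large that $\rho\le1$, $\eta\le1/6$ and $(d+1)\Lambda\le k$.

We first check that a phase is well defined. In each of its rounds there are at most $1/\rho$ inner nodes, so the probing probabilities sum to at most $1$. An active node has balance below $\Lambda$, so it has erred in fewer than $16k+\Lambda$ of its earlier active rounds. Hence every node has at most $16k+\Lambda+1\le18k$ children. At most $1/\rho\le k$ nodes are ever active, so the tree has at most $1+18k^2\le k^3$ nodes. The weights stay positive, and after an update their sum is $1-\eta\bar\lambda_t+\eta(1-\eta)\bar\lambda_t+\eta^2\bar\lambda_t=1$.

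The next three lemmas concern a single phase, and expectations are conditional on everything before it. The phase may also end because the run ends. Let $\mu_t$ be the value of $\mu$ after round $t$, and let $\mu$ denote its final value. Let $\kappa$ be the number of marked rounds in the phase, and let $Z$ be the final number of inner nodes.

\begin{lemma}\label{lem:track}
For every interval $J$ of rounds in the phase and every $v\in[k^3]$,
\[
(1-3\eta)\sum_{t\in J}\bar\lambda_t\le\sum_{t\in J}\lambda_t(v)+\Gamma.
\]
\end{lemma}
\begin{proof}
Let $\tilde w=w(v)+\eta/k^3$ and $\xi_t=1-\eta\lambda_t(v)+\eta(1-\eta)\bar\lambda_t$. The update changes $\tilde w$ to $\xi_tw(v)+(1+\eta\bar\lambda_t)\eta/k^3\ge\xi_t\tilde w$. We always have $\eta/k^3\le\tilde w\le1+\eta/k^3$, and $\eta\ge k^{-1/2}$. Hence $\sum_{t\in J}\ln\xi_t\le\ln(1+k^3/\eta)\le4\ln k=\eta\Gamma$. On the other hand, $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
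\[
\ln\xi_t\ge\ln(1-\eta\lambda_t(v))+\ln(1+\eta(1-\eta)\bar\lambda_t)\ge-\eta(1+\eta)\lambda_t(v)+\eta(1-2\eta)\bar\lambda_t.
\]
Sum over $J$, divide by $\eta(1+\eta)$, and use $(1-2\eta)/(1+\eta)\ge1-3\eta$.
\end{proof}

\begin{lemma}\label{lem:count}
$\E[Z]\le1/(4\rho)$.
\end{lemma}
\begin{proof}
Give the root the empty address. If a node with address $(i_1,\ldots,i_{j-1})$ is probed in the $i_j$-th round in which it is active and errs, give its new child the address $(i_1,\ldots,i_j)$. Whether a round is this $i_j$-th round is determined before the probe is drawn. By induction, any fixed address of length $j$ is used with probability at most $\rho^j$.

Let $j\le d-1$, and suppose that this child is created in round $t$ and its parent in round $s$. (For the root, let $s$ be the round before the phase, with $\mu_s=0$.) The parent has depth at most $d-2$ and is active in round $t$, so its balance $(i_j-1)-(\mu_{t-1}-\mu_s)$ is at most $0$. By induction, $\sum_{l\le j}(i_l-1)\le\mu_{t-1}\le16k$. There are $\binom{16k+j}{j}\le(17k)^j/j!$ such addresses. Put $\beta=0.17k^{1/d}\ge1$, so that $17k\rho=d\beta$. Then
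\[
\rho\,\E[Z]\le\rho\sum_{j=0}^{d-1}\frac{(d\beta)^j}{j!}\le\frac{d\beta}{17k}\,\beta^{d-1}e^d=\frac d{17}(0.17e)^d\le\frac{d\,2^{-d}}{17}\le\frac14.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:guide}
$(1-3\eta)\E[\mu]\le\E[\kappa]+(d+1)\Lambda$. In particular, $\E[\mu]\le4k$.
\end{lemma}
\begin{proof}
For the analysis we maintain a node called the \emph{guide}, which is initially the root. If the guide is probed and errs in an unmarked round, its new child becomes the guide. We call this an \emph{advance}. Otherwise, if the guide retires at the end of the round, its parent becomes the guide. We call this a \emph{retreat}. By (C1), the guide and its ancestors are always clean. If there are $N_+$ advances and $N_-$ retreats, then $N_+-N_-$ is the final depth of the guide, which is at most $d$.

Cut the phase into segments after each advance and each retreat. For a segment $J$ with guide $v$, let $\lambda(J)$ count the rounds of $J$ in which $v$ errs and is either active or of depth $d$. We claim that
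\begin{equation}\label{eq:segment}
(1-3\eta)\sum_{t\in J}\bar\lambda_t\le
\begin{cases}
\lambda(J)-\Lambda&\text{if $J$ ends with a retreat,}\\
\lambda(J)+\Gamma+2&\text{otherwise.}
\end{cases}
\end{equation}
There are three cases.
\begin{itemize}
\item If $v$ has depth $d$, the claim follows from Lemma~\ref{lem:track}.
\item If $v$ has depth $d-1$, then it became the guide when it was created, because retreats lead to depth $d-2$. It is active throughout $J$. If $J$ ends with a retreat, its balance $\lambda(J)-\sum_{t\in J}\bar\lambda_t$ is at least $\Lambda$. Otherwise, Lemma~\ref{lem:track} applies.
\item If $v$ has depth at most $d-2$, then its balance never exceeds $1$, and after an inactive round its balance is greater than $-1$. Let $J'$ be the prefix of $J$ that ends with the last inactive round of $v$ in $J$, or the empty prefix if there is none. The balance falls by at most $2$ over $J'$. So $\sum_{t\in J'}\bar\lambda_t$ exceeds the number of rounds of $J'$ in which $v$ is active and errs by at most $2$. The node is active throughout $J\setminus J'$, and we apply Lemma~\ref{lem:track} there.
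\end{itemize}

Let $C$ count the unmarked rounds in which the guide is active and errs. By (C2), $\sum_J\lambda(J)\le\kappa+C$. As the adversary is committed, it is determined before the probe is drawn whether a round is counted by $C$. Such a round gives an advance with probability $\rho$, so $\E[C]=\E[N_+]/\rho$. At most $N_++1$ segments do not end with a retreat. Summing \eqref{eq:segment}, we get
\begin{align*}
(1-3\eta)\E[\mu]&\le\E[\kappa]+\E[N_+]/\rho+(\Gamma+2)(\E[N_+]+1)-\Lambda\E[N_-]\\
&=\E[\kappa]+\Lambda\,\E[N_+-N_-]+\Gamma+2\ \le\ \E[\kappa]+(d+1)\Lambda.
\end{align*}
The right-hand side is at most $2k$, and $1-3\eta\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:probe}]
The conditional probability of a mistake in round $t$ is
\[
\bar\lambda_t+\rho\sum_{v\text{ active}}(\lambda_t(v)-\bar\lambda_t).
\]
Sum this over a phase. The first term sums to $\mu$. Nodes of depth at most $d-2$ contribute at most $\rho$ for each round in which they are active and err. In expectation this is the number of their children, which is at most $\E[Z]$. A node of depth $d-1$ contributes $\rho$ times its balance after its last active round, which is at most $\rho(\Lambda+1)$. By Lemmas~\ref{lem:count} and~\ref{lem:guide}, the expected number of mistakes in the phase exceeds $\E[\kappa]$ by at most
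\[
3\eta\E[\mu]+(d+1)\Lambda+\frac{1+\rho(\Lambda+1)}{4\rho}\ \le\ 12\eta k+(d+2)\Lambda.
\]

Another phase begins only if $\mu>16k$ or $Z>1/\rho$. By the same two lemmas and Markov's inequality, this has conditional probability at most $1/2$. The expected number of phases is thus at most $2$. Since the last display holds conditionally at the start of each phase, the total excess is at most $24\eta k+2(d+2)\Lambda$. The theorem follows from \eqref{eq:size}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}: a lower bound for oblivious adversaries}\label{app:lower}

Fix an algorithm, a horizon $L$ and $\delta\in(0,1)$, and put
\[
S:=\sum_{j=1}^{d'}\delta^{-j}=\frac{\delta^{-d'}-1}{1-\delta}.
\]
We define a distribution over finitely many oblivious adversaries and bound the average number of mistakes from below.

\subsection{The random adversary}

For $t\in[L]$, draw independent bits $y_t$ and $c_t$, with $\P[y_t=1]=1/2$ and $\P[c_t=1]=\delta$. Set $f(t)=y_tc_t$ and $e_t=y_t(1-c_t)$, and set $f(i)=0$ for $i>L$. Call a round, or its index, \emph{positive} if $y_t=1$.

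If a chain has an entry $p_j>L$, choose one such $j$, set $r_{P,j}=f$, and set its other shares to $0$. The share $r_{P,j}$ is never displayed, so these chains carry no information. From now on we consider only chains within $[L]$, and vectors supported on $[L]$. Independently for each such chain, draw its shares uniformly subject to their sum being $f$. This defines the teacher.

Draw further independent uniform vectors $r'_{P,j}$. Let $\tilde r_{P,j}=r'_{P,j}$ if $e_{p_j}=1$, and let $\tilde r_{P,j}=r_{P,j}$ otherwise. In round $t$ the adversary presents $z_t$ with label $y_t$, and computes the features with $\tilde r$ in place of $r$. The features of round $t$ involve only shares with $p_j=t$. Hence the round is marked exactly when $e_t=1$. The adversary stops after $k$ marked rounds, so it is oblivious with budget $k$.

It is convenient to analyze the run that never stops, which coincides with the actual run until the adversary stops. In this run, let $X_t$ indicate a mistake in round $t$, and let $B_t$ be the event $\sum_{s<t}e_s<k$. The actual run has at least $\sum_t1_{B_t}X_t$ mistakes, and exactly $\sum_t1_{B_t}e_t$ marked rounds.

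Call a chain \emph{honest} if none of its indices is marked. Let $U_t$ be the event that no honest chain is complete before round $t$. We compare the run with a \emph{null experiment}, whose probabilities are denoted by $\P_0$. It is defined in the same way, except that $\tilde r=r'$ throughout. In the null experiment the interaction is independent of $c$.

\begin{lemma}\label{lem:null}
The joint distribution of $y$, $c$, the algorithm's random bits and the first $t-1$ rounds, restricted to $U_t$, is the same in both experiments.
\end{lemma}
\begin{proof}
Fix $y$, $c$ and the random bits. In the real experiment, the tuples $(\tilde r_{P,j})_{j\in[d]}$ are independent across chains. Any $d-1$ of the shares $r_{P,j}$ of a chain are independent and uniform. So the tuple of a chain that is not honest is uniform, and so is every proper sub-tuple for an honest chain.

A given transcript of $t-1$ rounds that is compatible with $y$ and with the algorithm occurs if and only if the shares displayed in it take the displayed values. If the transcript satisfies $U_t$, then it omits a share of every honest chain. The shares that it displays are thus independent and uniform in both experiments, and it has the same probability in both.
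\end{proof}

\subsection{Lower-bounding the number of mistakes}

\begin{lemma}\label{lem:round}
For every $t\in[L]$,
\[
\E[1_{B_t}(X_t-e_t)]\ \ge\ \frac\delta2\,\P_0[B_t\cap U_t]\ =\ \delta\,\P_0[B_t\cap U_t\cap\{y_t=1\}].
\]
\end{lemma}
\begin{proof}
In the null experiment, $(y_t,c_t)$ is independent of $(\hat y_t,1_{B_t},1_{U_t})$. This gives the equality. It also shows that given $B_t\cap U_t$, the null means of $X_t$ and $e_t$ are $1/2$ and $(1-\delta)/2$. By Lemma~\ref{lem:null}, $\E[1_{B_t\cap U_t}(X_t-e_t)]=\frac\delta2\P_0[B_t\cap U_t]$.

It remains to show that $B_t\setminus U_t$ contributes a non-negative amount. In the real experiment, condition on $f$, $r$, $r'$, $y_1,\ldots,y_{t-1}$ and the algorithm's random bits. These determine $\hat y_t$, $B_t$ and $U_t$. If $f(t)=1$, then $e_t=0\le X_t$. If $f(t)=0$, then $e_t=y_t$, and this bit equals $1$ with conditional probability $\pi=(1-\delta)/(2-\delta)\le1/2$. The conditional mean of $X_t$ is then $\pi$ or $1-\pi$, which is at least that of $e_t$.
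\end{proof}

\begin{lemma}\label{lem:search}
Fix $y$. If there are $i$ positive rounds before round $t$, then $\P_0[U_t\mid y]\ge1-i/S$.
\end{lemma}
\begin{proof}
Condition also on $r'$ and the algorithm's random bits. This fixes the links made before round $t$ and leaves the distribution of $c$ unchanged. Consider a positive index from which these links lead to $0$. Define its \emph{level} as the number of positive indices on this route, including itself. If $N_j$ indices have level $j$, then $\sum_jN_j\le i$. Hence there is some $j\in[d']$ with $N_j\le i\delta^{-j}/S$.

A complete chain has exactly $d'$ positive indices. Indeed, in the wide version every link is made in a positive round. In the narrow version, $y_{p_1}=1$ and the labels alternate along the chain. So an honest complete chain contains an index of level $j$ such that all $j$ positive indices $s$ on its route have $c_s=1$. By a union bound, such an index exists with probability at most $N_j\delta^j\le i/S$.
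\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\delta=(1+ak)^{-1/d'}$, and put $\nu=k/(1-\delta)$, so that $\nu/S=1/a$. Let $Q$ be the number of independent trials, each with success probability $1-\delta$, that are needed for $k$ successes. It has mean $\nu$ and variance $k\delta/(1-\delta)^2\le\nu^2/k$. Therefore,
\[
\E[\min(Q,\nu)]=\nu-\tfrac12\E|Q-\nu|\ge\nu\Big(1-\frac1{2\sqrt k}\Big).
\]

Let $i_0=\lceil\nu\rceil$, and fix $y$ with at least $i_0$ positive rounds. If $t$ is the $(i+1)$-th positive round, then $\P_0[B_t\mid y]=\P[Q>i]$. By Lemma~\ref{lem:search},
\[
\sum_{t:\,y_t=1}\P_0[B_t\cap U_t\mid y]\ \ge\ \sum_{i=0}^{i_0-1}\Big(\P[Q>i]-\frac iS\Big)\ \ge\ \E[\min(Q,\nu)]-\frac{\nu^2}{S}\ \ge\ \nu\Big(1-\frac1{2\sqrt k}-\frac1a\Big).
\]
The middle step uses $i_0(i_0-1)/2\le\nu(\nu+1)/2\le\nu^2$.

As $L\to\infty$, the probability of at least $i_0$ positive rounds tends to $1$, and $\E\sum_t1_{B_t}e_t$ tends to $k$. Neither quantity depends on the algorithm. Summing Lemma~\ref{lem:round} over $t$, the lower limit of the average number of mistakes is at least $k+\delta\nu(1-\frac1{2\sqrt k}-\frac1a)$. Finally, $\delta\nu=k/((1+ak)^{1/d'}-1)$.
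\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:regret}: combining the bounds}\label{app:main}

By concavity,
\begin{equation}\label{eq:concave}
1-e^{-\theta x}\ge\theta(1-e^{-x})\qquad\text{for }x\ge0\text{ and }\theta\in[0,1].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $F=F(k,d)$. It suffices to bound $\Mobl$ from below and $\Mcom$ from above.

For the lower bounds, use Lemma~\ref{lem:dim} and the wide version of Theorem~\ref{thm:lower}. With $a=4$, the factor $1-\frac1{2\sqrt k}-\frac1a$ is at least $1/3$. Since $5^{1/d}-1\le8^{1/d}-1\le7(2^{1/d}-1)$ and $k\ge2$,
\[
(1+4k)^{1/d}-1\le5^{1/d}(k^{1/d}-1)+(5^{1/d}-1)\le12(k^{1/d}-1).
\]
Hence $\Mobl(k,d)\ge k+(F-k)/36$ for all $d\ge1$. This gives all the lower bounds that are stated up to a constant. For large $k$, take $a=\ln k$ and $\theta=\ln k/\ln(1+ak)$. By \eqref{eq:concave},
\[
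\Mobl(k,d)\ge\Big(1-\frac1{2\sqrt k}-\frac1a\Big)\frac{k}{1-(1+ak)^{-1/d}}\ge\Big(1-\frac1{2\sqrt k}-\frac1a\Big)\theta F=\Big(1-O\Big(\frac{\ln\ln k}{\ln k}\Big)\Big)F.
\]

For the upper bounds, note that if $2\le G\le k$, then \eqref{eq:concave} gives $k/(1-G^{-1/d})\le F\ln k/\ln G$. Theorem~\ref{thm:pop} with $q=2$ and $G=\lceil\sqrt k\rceil$ thus gives $\Mcom(k,d)=O(F)$. For large $k$, take $q=\lceil\ln k\rceil$ and $G=\lceil k/\ln^4k\rceil$. Then $q^2G\ln G=O(k/\ln k)$ and $\ln k/\ln G=1+O(\ln\ln k/\ln k)$. This completes the first part.

For the second part, suppose first that $k^{1/d}<C_0$. Then $F=k^{1/d}(F-k)=O(F-k)$, and the first part suffices. Otherwise, Theorem~\ref{thm:probe} gives $\Mcom(k,d)-k=O(k^{1-1/d}+\sqrt{kd\ln k})$. For $d=2$ this is the claimed bound. For $d\ge3$, since $d\le\ln k$, we have $\sqrt{kd\ln k}\le\sqrt k\ln k=O(k^{2/3})$. So the excess is $O(k^{1-1/d})$, and $k^{1-1/d}\le F-k$.
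\end{proof}

For the narrow version, the same calculation gives the lower bound $F(k,\lceil d/2\rceil)/36$, which is at least $F(k,d)/72$ by \eqref{eq:concave}. This is the bound for $|H|=2$ stated in the introduction.

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
If $L^{1/d}<C_0$, then any algorithm has regret at most $L\le C_0L^{1-1/d}$. Otherwise, apply Theorem~\ref{thm:probe} with $k=L$ to the teacher with the fewest marked rounds. As above, the regret is $O(L^{1-1/d})$.

For the lower bound, use the adversary of Appendix~\ref{app:lower} in the wide version, with $k=L$ and $\delta=(2L)^{-1/d}$. Every event $B_t$ then holds surely. Since $S\ge2L$, Lemma~\ref{lem:search} gives $\P_0[U_t]\ge1/2$. By Lemma~\ref{lem:round}, the average regret is at least $\delta L/4\ge L^{1-1/d}/8$.
\end{proof}

\end{document}
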